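# Online Learning with Partitioning Experts: The Price of Treating Equal Experts Equally

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastically partitioning experts problem, i.i.d. points cut a $d$-dimensional cube into cells. Each cell is an expert and inherits the cumulative loss of its parent, and the adversary knows the relative order of all the points in advance. We ask how unequally a learner must treat experts with the same cumulative loss. Call a learner $K$-impartial if its probabilities for two such experts always differ by a factor of at most $K$. We prove that the minimax regret of $K$-impartial learners is
$$\Theta\Big(T^{\frac12+\frac{1}{2\lfloor K^{1/d}\rfloor}}\Big)$$
for every fixed $K\ge1$ outside $\{3^d,4^d,\dots\}$ and every distribution with atomless marginals. At an excluded value, the regret lies between the two adjacent rates. Regret $\sqrt T\,\mathrm{polylog}\,T$ is attainable if and only if $K=\Omega((\log T/\log\log T)^d)$. In particular, Hedge-G has linear regret against this adversary for every learning rate, so its published $O(\sqrt{T\log T})$ guarantee requires a weaker adversary. The upper bounds come from a new algorithm, Hedge-R, and also hold with high probability.

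## 1 INTRODUCTION

In the experts problem of Freund and Schapire [1997], a learner repeatedly spreads probability over a fixed set of experts and competes with the best of them in hindsight. The Hedge algorithm weights each expert by an exponential of its cumulative loss. Experts with equal cumulative losses therefore receive equal probabilities. This equal treatment costs nothing in order of regret, because Hedge is order-optimal.

Datta, Moharir and Champati [2025] introduced a version of the problem in which the experts multiply. Each round, a random point cuts a cube along $d$ axis-parallel hyperplanes. The cells are the experts, and the pieces of a cell begin as perfect clones of it. Their algorithm, Hedge-G, keeps equal treatment by giving each clone the full weight of its parent. Their adversary is oblivious to the learner's play, but knows the order of all the points, and hence which cells will be cut and when.

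We ask whether equal treatment is still free in this setting and, if not, how much favoritism is needed. We allow the learner to favor one of two tied experts by a factor of at most $K$. The optimal regret exponent turns out to be a step function of $K$. For $d=1$, the first steps are as follows.

| $K$ | $[1,2)$ | $[2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|
| Minimax regret | $\Theta(T)$ | $\Theta(T^{3/4})$ | $\Theta(T^{2/3})$ | $\Theta(T^{5/8})$ |

### 1.1 MOTIVATION

The obvious way to handle a growing set of cells is to apply a standard algorithm to their current cumulative losses. This gives a 1-impartial learner for Hedge with any schedule of learning rates, for follow-the-regularized-leader with a symmetric strictly convex regularizer, and for follow-the-perturbed-leader with continuous i.i.d. noise. Multiplying the resulting probabilities by prior weights in $[1,K]$ and renormalizing gives a $K$-impartial learner. A lower bound for this class shows which repairs of Hedge-G cannot work. The constraint also has a fairness reading: it limits discrimination between candidates with equally good records.

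### 1.2 OUR CONTRIBUTIONS

Let $j=\lfloor K^{1/d}\rfloor$.

– We propose Hedge-R, which holds weight in reserve for clones that have not yet appeared. For $K>j^d$, it is $K$-impartial and has regret $O(T^{1/2+1/(2j)})$, both in expectation and with probability at least $1-d\exp(-jT^{1/j})$.

– We prove a matching lower bound for all $K$-impartial learners, even those that are shown every point in advance. The proof uses a "ladder" of tied experts to move cells that are about to be cloned into the lead, without letting the learner profit from their rise.

– We deduce that Hedge-G has expected regret $\Omega(T)$, and its adaptive variant AdaHedge-G has expected regret $\Omega(T/\log T)$, against the adversary for which they were proposed. Remark 1 identifies the step of the published analysis that fails.

– We show that $K$ of order $(\log T/\log\log T)^d$ is necessary and sufficient for regret $\sqrt T\,\mathrm{polylog}\,T$.

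The steps come from a birthday problem. Among order $T$ intervals, it takes about $T^{1-1/j}$ new points before one interval is hit $j$ times. Once this has happened in each coordinate, some cell has at least $(j+1)^d$ descendants. What matters is whether that number exceeds $K$.

## 2 RELATED WORK

Gofer et al. [2013] introduced branching experts and obtained regret bounds governed by the branching along the ancestry of the best expert. Wu et al. [2021] treated adversarial and stochastic losses with a single algorithm, and Mourtada and Maillard [2017] studied growing sets of unrelated experts. None of these works constrains how tied experts are treated.

Lazaric and Munos [2009] studied i.i.d. features with adversarial labels, using an algorithm that works in epochs. Wu et al. [2023] let the adversary see all features in advance, and constructed sequential covers by dividing mass equally at each branching. Wu and Szpankowski [2026] used unequal division to obtain tight covers for all VC classes. In our setting, equal division already gives an unconstrained learner regret $O(\sqrt{dT\log T})$, because a random binary search tree has logarithmic height [Devroye, 1986]. However, it can favor one tied expert over another by a power of $T$. Hedge-R borrows epochs and the conservation of mass from this line of work. Its new ingredient is the reserve, which keeps the ratio close to the number of descendants instead of exponential in their depth.

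Gravin et al. [2017] proved lower bounds for families of multiplicative weights algorithms by composing simple adversarial moves. Our lower bound is in the same spirit. Their experts are fixed and the restriction affects only the leading constant, whereas here it determines the exponent.

Joseph et al. [2016] studied stochastic bandits in which no arm may be favored over one with at least the same mean. Blum et al. [2018] studied non-discrimination between populations when combining experts. In contrast, our constraint compares the observed records of the experts themselves. We know of no earlier bounds on its cost.

## 3 IMPARTIAL LEARNING WITH PARTITIONING EXPERTS

The points $X_1,X_2,\dots$ are i.i.d. from a distribution $\mu$ on $[0,1]^d$ with atomless marginals. The coordinates of a point may be dependent. In each coordinate, the first $t$ points divide $[0,1]$ into $t+1$ intervals, which we call *$t$-intervals*. A cell is a product of $d$ such intervals, and $\mathcal B_t$ is the set of these $(t+1)^d$ cells.

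In round $t\le T$, the learner sees $X_t$, chooses a distribution $p_t$ on $\mathcal B_t$, and then sees the losses $l_t\in[0,1]^{\mathcal B_t}$. A cell $i\in\mathcal B_t$ inherits $L_{t-1}(i)$ from the cell of $\mathcal B_{t-1}$ that contains it, and $L_t(i)=L_{t-1}(i)+l_t(i)$. Initially the cube has cumulative loss zero. The sample-path regret and the expected regret are
$$\hat R_T=\sum_{t=1}^T\langle p_t,l_t\rangle-\min_{i\in\mathcal B_T}L_T(i),\qquad R_T=\mathbb E[\hat R_T].$$

We use the adversary of Datta et al. [2025, Section 3] and call it *order-aware*. It is a deterministic map from the relative order of $X_1,\dots,X_T$ in each coordinate to a sequence of losses.

A learner is **$K$-impartial** if, for every history and all $i,i'\in\mathcal B_t$,
$$L_{t-1}(i)=L_{t-1}(i')\quad\Longrightarrow\quad p_t(i)\le K\,p_t(i').$$
Only exact ties are constrained, and the learner may otherwise use the history freely. Let $V_T(K)$ be the infimum, over $K$-impartial learners, of the supremum of $R_T$ over order-aware adversaries.

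**Theorem 3.1.** *Fix $d\ge1$ and $K\ge1$, and let $j=\lfloor K^{1/d}\rfloor$. If $K\notin\{3^d,4^d,\dots\}$, then*
$$V_T(K)=\Theta\big(T^{\frac12+\frac1{2j}}\big),$$
*with constants that depend only on $d$ and $K$. If $K=j^d$ with $j\ge3$, the lower bound still holds, and the upper bound holds with $j-1$ in place of $j$.*

Section 4 proves the upper bounds and Section 5 proves the lower bound.

*Remark 1:* To bound the expected weight of the new clones, Datta et al. [2025, Lemma 4.3] condition on the order of $X_1,\dots,X_{t-1}$ and treat the current weights as fixed. Against an order-aware adversary, these weights can depend on where $X_t$ will fall. Their pathwise inequality (their Theorem 4.1) is unaffected. Their expected regret bound for Hedge-G remains valid if the coordinates are independent and each $l_t$ depends only on the order of $X_1,\dots,X_t$. The rates in Theorem 3.1 thus arise from impartiality and foresight together.

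## 4 THE HEDGE-R ALGORITHM: REGRET ANALYSIS

Fix an integer $j\ge1$ with $N:=j^d<K$, and set
$$q=\max\Big\{1,\ \frac{d(j-1)}{\log_2(K/N)}\Big\}.$$

We divide time into *segments*, the first of which starts in round 1. If the current segment started in round $\tau$, the next one starts in the first round $t$ for which some $\tau$-interval, in some coordinate, contains $j$ of the points $X_{\tau+1},\dots,X_t$. Let $M$ be the number of segments that start by round $T$.

During a segment, a *family* $f$ is the set of current cells inside one cell of $\mathcal B_\tau$. Let $k_f$ be the number of hyperplanes that have cut that cell after round $\tau$. There are at most $j-1$ such cuts per coordinate, so $k_f\le d(j-1)$ and $|f|\le N$. Define the *reserve* of $f$ and the potential in round $t$ by
$$c_f=(N-|f|)\,2^{(d(j-1)-k_f)/q},\qquad F_t(x)=\sum_{i\in\mathcal B_t}x(i)+\sum_f c_f\|x_f\|_q ,$$
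where $x_f$ is the restriction of $x$ to $f$.

The reserve pays for the at most $N-|f|$ clones still to come. Any member might be cloned, so the reserve is valued at a smooth upper bound on the largest weight in the family.

> **Algorithm 1: Hedge-R**, with learning rate $\eta>0$
>
> For $t=1,\dots,T$:
> 1. Observe $X_t$. If a segment starts, make each cell of $\mathcal B_t$ its own family, with $k_f=0$. Otherwise update the families and the counts $k_f$.
> 2. Set $w_t(i)=e^{-\eta L_{t-1}(i)}$ for all $i\in\mathcal B_t$.
> 3. For each family $f$ and each $i\in f$, play
> $$p_t(i)=\frac{w_t(i)}{F_t(w_t)}\left[1+c_f\Big(\frac{w_t(i)}{\|w_{t,f}\|_q}\Big)^{q-1}\right].$$
> 4. Observe $l_t$.

These probabilities sum to one. Cumulative losses are never reset. Like Hedge-G, the algorithm takes time linear in the number of cells in each round.

**Theorem 4.1.** *Hedge-R is $K$-impartial, and for all points and losses,*
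$$\hat R_T\le\frac{(q+1)\eta T}{8}+\frac{M\log(2^dK)}{\eta}.\tag{1}$$

*Proof.* By the choice of $q$, we have $0\le c_f\le(N-1)K/N\le K-1$. The bracket in step 3 therefore lies in $[1,K]$. This proves impartiality.

Let $\Phi_t=F_t(w_t)$, $\Phi_t'=F_t(w_te^{-\eta l_t})$ and $\Phi'_0=1$. The potential changes in three ways.

*Cuts within a segment.* Apply the $d$ hyperplanes through $X_t$ one at a time. Suppose a hyperplane duplicates $v\ge1$ cells of a family $f$ whose weight vector is $x_f$. The first sum in the potential increases by at most $v\|x_f\|_q$. Each cell is duplicated at most once, so the norm of the family's weights grows by a factor of at most $2^{1/q}$. Since $k_f$ increases by one, the new reserve term is at most
$$(N-|f|-v)\,2^{(d(j-1)-k_f)/q}\|x_f\|_q\le(c_f-v)\|x_f\|_q,$$
where $|f|$, $k_f$ and $c_f$ have their values before the cut. Hence $\Phi_t\le\Phi'_{t-1}$.

*The start of a segment.* Each cell has at most $2^d$ children, and each new family is a singleton. Therefore
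$$\Phi_t\le K\sum_{i\in\mathcal B_t}w_t(i)\le2^dK\,\Phi'_{t-1}.$$

*Losses.* Write $F_t(x)=\sum_u\alpha_u\|x_{S_u}\|_q$ with $\alpha_u\ge0$, viewing each term $x(i)$ as a norm over a singleton. Define
$$\lambda_u=\frac{\alpha_u\|w_{t,S_u}\|_q}{\Phi_t},\qquad \pi_u(i)=\frac{w_t(i)^q}{\|w_{t,S_u}\|_q^q}\quad(i\in S_u).$$
Then $\lambda$ and each $\pi_u$ are probability vectors, and $p_t=\sum_u\lambda_u\pi_u$. Hoeffding's lemma states that $\mathbb E e^{-\theta Z}\le e^{-\theta\mathbb EZ+\theta^2/8}$ for $Z\in[0,1]$. Applying it under each $\pi_u$ and then under $\lambda$ gives
$$\begin{aligned}\frac{\Phi_t'}{\Phi_t}&=\sum_u\lambda_u\Big(\sum_i\pi_u(i)e^{-q\eta l_t(i)}\Big)^{1/q}\\&\le e^{q\eta^2/8}\sum_u\lambda_ue^{-\eta\langle\pi_u,l_t\rangle}\le e^{-\eta\langle p_t,l_t\rangle+(q+1)\eta^2/8}.\end{aligned}$$

Multiplying these bounds over all rounds and using $\Phi_T'\ge e^{-\eta\min_iL_T(i)}$ proves (1). □

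The number $M$ depends on the points alone, so the adversary cannot influence it. The next lemma is proved in Appendix A.

**Lemma 4.2.** *With probability at least $1-d\exp(-jT^{1/j})$, we have $M\le\bar M:=17\,d\,j\,T^{1/j}$.*

**Corollary 4.2.1.** *Let $\eta=\sqrt{8\bar M\log(2^dK)/((q+1)T)}$. With probability at least $1-d\exp(-jT^{1/j})$, simultaneously for all loss sequences, Hedge-R satisfies*
$$\hat R_T\le3\sqrt{(q+1)\,d\,j\log(2^dK)}\;T^{\frac12+\frac1{2j}}.$$
*Its expected regret exceeds this bound by at most $d$.*

*Proof.* Substitute Lemma 4.2 into (1). For the expectation, use $\hat R_T\le T$ and $jT^{1/j}\ge\log T$. □

*Remark 2 (the case $K=j^d$):* For $K=1$, the bound $R_T\le T$ suffices. For $K=2^d$, use the segments for $j=2$ and the linear potential $\sum_i a_t(i)x(i)$, where $a_t(i)=2^d/|f|$ for $i\in f$. Play $p_t(i)\propto a_t(i)w_t(i)$. Within a segment, a family is cut at most once per coordinate, so each cut duplicates all its cells and preserves the potential. Since $a_t(i)\in[1,K]$, the proof of (1) applies with $q=1$.

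For $K=j^d$ with $j\ge3$, run Hedge-R with $j-1$. This completes the upper bounds in Theorem 3.1.

*Remark 3:* A learner that is told the order of the points attains $O(T^{1/2+1/(2j)})$ at $K=j^d$ as well. It uses the linear potential in which $a_t(i)$ is the number of descendants of $i$ in the last round of the segment. These coefficients lie in $[1,j^d]$, and cuts within a segment preserve the potential.

## 5 THE LADDER ADVERSARY: LOWER BOUND

**Theorem 5.1.** *Let $j\ge1$ be an integer with $m:=(j+1)^d>K$, and let $\gamma=(m-K)/(m+K)$. Suppose that $T^{1/j}\ge4000d$. For every $K$-impartial learner, even one that knows $\mu$ and $X_1,\dots,X_T$ in advance, there is an order-aware adversary for which*
$$R_T\ge\frac{\gamma^{3/2}}{15000\sqrt d}\;T^{\frac12+\frac1{2j}}.$$

Throughout this section, let
$$t_0=\lceil T/2\rceil,\qquad b=\lceil192\,d\,T^{1-1/j}\rceil,\qquad n=\lfloor T/(8b)\rfloor .$$
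The assumption on $T$ gives $2j\le b\le193\,d\,T^{1-1/j}\le T/20$, and hence $n\ge T/(16b)$.

Call a set $J$ of $b$ rounds in $(t_0,T]$ *good* if, in each coordinate, some $t_0$-interval contains exactly $j$ of the points $X_{t_0+1},\dots,X_T$, and these $j$ points all arrive during $J$. The product of these intervals is a cell of $\mathcal B_{t_0}$ that stays whole until $J$ and is cut into exactly $m$ cells during $J$. We fix one such cell and call it the *climber* of $J$. Disjoint good sets have different climbers. The next lemma is proved in Appendix B.

**Lemma 5.2.** *Each fixed set $J$ is good with probability at least $1/2$.*

*Proof of Theorem 5.1.* We work with gains $g_t=1-2l_t$, whose entries lie in $[-1,1]$. The *height* of a cell is its cumulative gain, including the inherited part. Two cells are tied exactly when their heights are equal. If $G=\sum_t\langle p_t,g_t\rangle$ is the learner's total gain, then
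$$\hat R_T=\tfrac12\,(\text{largest final height}-G).\tag{2}$$
The adversary uses independent fair signs $\xi_1,\dots,\xi_T$, which we fix at the end. Every gain not specified below is zero. Let
$$s=\max\{1,\lfloor\sqrt{\gamma b}/4\rfloor\},\qquad a=\frac{m}{m+K},$$
so that $\sqrt{\gamma b}/8\le s\le b/4$.

**Step 1: building the ladder.** After round $t_0$, set aside $nb$ rounds for preparation. These are followed by $n$ blocks, each consisting of a first half $I$ and a second half $J$ of $b$ rounds each. This fits because $t_0+3nb\le T$. A block is good if its second half is good. The adversary knows which blocks are good, and their number $\nu$ satisfies $\mathbb E\nu\ge n/2$.

Choose $\nu+1$ disjoint groups of $m$ cells of $\mathcal B_{t_0}$, avoiding the $\nu$ climbers. We call these groups *rungs*. There are enough cells, because
$$(n+1)m+n\le3nm\le(3n(j+1))^d\le(T/2)^d.$$
Whenever a member of a rung is cut, one child takes its place. The other children receive zero gain from then on.

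During preparation, use gains of $-1$ to lower the rungs to heights $0,-s,\dots,-\nu s$. In the same way, lower the climbers, in the order of their blocks, to heights $-s,\dots,-\nu s$. This takes $\nu s\le nb$ rounds, in which the learner's gain is nonpositive.

The following invariant will hold at the start of every good block.

> The rungs are at consecutive heights $y,y-s,y-2s,\dots$. The remaining climbers are at heights $y-s,y-2s,\dots$, in the order of their blocks. No climber is below the lowest rung.

**Step 2: climbing.** In a good block, let $\Delta$ be the height of the top climber minus the height of the top rung. Initially $\Delta=-s$. During the first $b-2s$ rounds of $I$, as long as $\Delta<s$, the adversary makes one of two moves.

– *Push*, if $\Delta\in\{-s,0\}$: every climber gains $a$, and every rung member gains $-(1-a)$. This increases $\Delta$ by one.

– *Shake*, otherwise: every climber gains $\xi_t$.

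In the last $2s$ rounds of $I$, as long as $\Delta<s$, the adversary makes a *forced move*, in which every climber gains $1$.

Thus $\Delta$ is always an integer in $[-s,s]$, and $\Delta=s$ at the end of $I$. During $J$, all gains are zero and the top climber is cut into $m$ tied cells. These become the new top rung. The next climber is at distance $s$ below it. No climber has fallen relative to the rungs, so the invariant is restored.

**Step 3: the learner does not profit from pushes or shakes.** At a push, the invariant shows that each climber is tied with a rung, and different climbers with different rungs. Let climber $i$ be tied with rung $U$. Summing the impartiality constraint over $U$ gives $m\,p_t(i)\le K\sum_{i'\in U}p_t(i')$, that is,
$$a\,p_t(i)-(1-a)\sum_{i'\in U}p_t(i')\le0.$$
All remaining cells have nonpositive gains, so $\langle p_t,g_t\rangle\le0$. At a shake, $\xi_t$ is independent of the points, the history and $p_t$. The learner's expected gain is therefore zero.

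**Step 4: the ladder rises.** Condition on the points and on everything before a good block. Imagine that pushes and shakes continue until $\Delta=s$, with no time limit. Each of the two passages, from $-s$ to $0$ and from $0$ to $s$, is a translate of $|S_u|$, where $S_u$ is a simple random walk started at zero and stopped when $|S_u|=s$. Pushes correspond to visits to zero. Both
$$S_u^2-u\qquad\text{and}\qquad|S_u|-\#\{v<u:S_v=0\}$$
are martingales. By optional stopping, the two passages together take $2s^2$ rounds and contain $2s$ pushes in expectation.

The time limit can only reduce the number of pushes. Each push lowers the rungs by $1-a$, and the new rung is added at distance $s$ above the old top. The expected increase in the height of the top rung is therefore at least
$$s-2s(1-a)=\gamma s.\tag{3}$$
This is positive precisely because $m>K$.

If $s=1$, two pushes suffice and there are no forced moves. If $s\ge2$, then $s^2\le\gamma b/16$. By Markov's inequality, forced moves occur with probability at most $2s^2/(b-2s)\le4s^2/b$. There are at most $2s$ of them, so the learner's expected gain in the block is at most
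$$8s^3/b\le\gamma s/2.\tag{4}$$

**Step 5: conclusion.** The top rung starts at height zero. Summing (3) and (4) over the good blocks and using (2), we obtain
$$\mathbb E\hat R_T\ge\frac12\cdot\frac n2\cdot\frac{\gamma s}{2}\ge\frac{\gamma^{3/2}\,T}{1024\sqrt b}\ge\frac{\gamma^{3/2}}{15000\sqrt d}\,T^{\frac12+\frac1{2j}}.$$
For each fixed sequence of signs, the losses are a deterministic function of the order of the points. Some sequence achieves at least the average, and it defines the required adversary. □

Taking $j=\lfloor K^{1/d}\rfloor$ completes the proof of Theorem 3.1. Since the constants are explicit, we can also let $K$ grow with $T$.

**Corollary 5.2.1.** *For fixed $d$, we have $V_T(K_T)\le\sqrt T(\log T)^{O(1)}$ if and only if $K_T=\Omega((\log T/\log\log T)^d)$.*

*Proof.* Suppose that $K_T\ge(c\log T/\log\log T)^d$ with $c>0$. Run Hedge-R with $j=\lfloor c\log T/(2\log\log T)\rfloor$ and $K=2j^d\le K_T$. Then $q\le dj$ and $T^{1/j}=(\log T)^{O(1)}$, so Corollary 4.2.1 gives the bound.

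Otherwise, $K_T=o((\log T/\log\log T)^d)$ along a subsequence. Apply Theorem 5.1 with $j=\lceil2K_T^{1/d}\rceil$. Along that subsequence, $\gamma\ge1/3$ and $T^{1/j}=(\log T)^{\omega(1)}$. □

**Corollary 5.2.2.** *Fix $d$. Against order-aware adversaries, the worst-case expected regret of Hedge-G is $\Omega(T)$ for every choice of learning rates, and that of AdaHedge-G is $\Omega(T/\log T)$.*

*Proof.* Hedge-G is 1-impartial, so the first claim is Theorem 5.1 with $j=1$.

AdaHedge-G [Datta et al., 2025, Algorithm 2] restarts Hedge-G from equal weights whenever a running sum exceeds a threshold. The sum has at most $T$ terms, each less than $2^d$, and the $k$th threshold is $2^{kd}$. Hence there are at most $Q=\lfloor1+\log_2T\rfloor$ restarts. Whether a restart occurs in round $t$ is determined by the order and the earlier losses, so the adversary can compute it.

Take $j=K=1$, $s=1$ and $n'=\lfloor n/(4Q)\rfloor$. After round $t_0$, run the construction in $4Q$ consecutive periods of $3n'b$ rounds, with $n'$ blocks in each period. Use disjoint sets of cells for different periods, which requires at most $4Q\cdot3n'm\le3nm$ cells. If a restart occurs in a period, set all gains to zero from that round to the end of the period.

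With $s=1$, there are no shakes or forced moves. The cells used in a period have zero gains before it begins. At every push, tied climbers and rung members therefore also have equal losses since the last restart, and receive equal probabilities. Step 3 then gives $G\le0$.

The expected number of good blocks is at least $2Qn'$, and at most $Qn'$ blocks lie in interrupted periods. The largest number of good blocks in an uninterrupted period thus has expectation at least $n'/4$. Each of these blocks raises the top rung of that period by $\gamma\ge1/3$. By (2), $R_T\ge n'/24=\Omega(T/\log T)$. □

## 6 CONCLUDING REMARKS

When experts are cloned and the adversary can foresee the cloning, a learner must distinguish between experts with equal cumulative losses. We determined the order of the regret as a function of the permitted ratio $K$, apart from a discrete set of values. Sublinear regret becomes possible exactly at $K=2^d$, and the exponent drops again each time $K$ passes the $d$th power of an integer.

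Three questions remain open: *(i)* the rate at $K=3^d,4^d,\dots$, which we have settled only for learners that know the order of the points (Remark 3 and Theorem 5.1); *(ii)* the smallest $K$ that permits regret $O(\sqrt{T\log T})$ with no further logarithmic factors; and *(iii)* the cost of impartiality for the threshold losses that arise in hierarchical inference. Our lower bound uses general loss vectors and does not apply to that restricted class.

## A PROOF OF LEMMA 4.2

Fix a coordinate $r$ and apply the segment rule to this coordinate alone, on the infinite sequence of points. That is, let $\sigma_0=1$, and let $\sigma_{k+1}$ be the first $t$ for which some $\sigma_k$-interval of coordinate $r$ contains $j$ of $X_{\sigma_k+1},\dots,X_t$. These times are finite by the pigeonhole principle. Let $M_r=\#\{k\ge1:\sigma_k\le T\}$.

We first show that $M\le1+\sum_rM_r$. Attribute each segment after the first to a coordinate that triggered it. Suppose that the segments attributed to $r$ start in rounds $u_1<u_2<\cdots$, and put $u_0=1$. The segment preceding round $u_k$ started in some round $\tau\ge u_{k-1}$. If $\sigma_{k-1}\le u_{k-1}$, then the $j$ triggering points arrive after $\sigma_{k-1}$ and lie in one $\tau$-interval, hence in one $\sigma_{k-1}$-interval. So $\sigma_k\le u_k$, and the claim follows by induction.

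Now condition on $\sigma_k=\sigma$ and on the order of the first $\sigma$ points in coordinate $r$. This order determines $\sigma_0,\dots,\sigma_k$. All ways of inserting $j$ specified later points into it are equally likely. These points therefore share a $\sigma$-interval with probability
$$\frac{(\sigma+1)\,j!}{(\sigma+1)(\sigma+2)\cdots(\sigma+j)}\le\frac{j!}{\sigma^{j-1}}.$$

Call step $k$ *long* if $\sigma_{k+1}-\sigma>\sigma^{1-1/j}/2$. Let $u=\lfloor\sigma^{1-1/j}/2\rfloor$. By a union bound, the conditional probability that the step is not long is at most
$$\binom uj\frac{j!}{\sigma^{j-1}}\le2^{-j}\le\frac12.$$
For a long step, the mean value theorem gives
$$\sigma_{k+1}^{1/j}-\sigma^{1/j}\ge\frac{\sigma^{1-1/j}}2\cdot\frac{(2\sigma)^{1/j-1}}{j}\ge\frac1{4j}.$$

Let $A=4jT^{1/j}$, and let $Z$ be the number of long steps among the first $\lfloor4A\rfloor+1$ steps. If $M_r>4A$, all these steps end by round $T$, which forces $Z\le A$. Successive conditioning gives $\mathbb E\,2^{-Z}\le(3/4)^{4A}$. Hence
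$$\mathbb P\big(M_r>16jT^{1/j}\big)\le2^A(3/4)^{4A}=(81/128)^A\le e^{-jT^{1/j}}.$$
A union bound over the $d$ coordinates completes the proof. □

## B PROOF OF LEMMA 5.2

Fix a coordinate and sort the $T$ points along it. Their arrival times form a uniformly random permutation of $1,\dots,T$. Take $\lfloor T/(j+2)\rfloor$ disjoint groups of $j+2$ consecutive positions in the sorted list. A group *succeeds* if its first and last points arrive by round $t_0$ and its middle $j$ points arrive during $J$. A successful group supplies the required $t_0$-interval. Let $Z$ be the number of successful groups.

Write $(x)_k=x(x-1)\cdots(x-k+1)$. Since $t_0\ge T/2$ and $b\ge2j$, each group succeeds with probability
$$\rho=\frac{(t_0)_2\,(b)_j}{(T)_{j+2}}\ge\frac18\Big(\frac b{2T}\Big)^j\ge\frac{(96d)^j}{8T}.$$
There are at least $T/(6j)$ groups, so $\mathbb EZ\ge(96d)^j/(48j)\ge2d$.

The probability that two given groups both succeed, divided by $\rho^2$, equals
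$$\frac{(t_0-2)_2}{(t_0)_2}\cdot\frac{(b-j)_j}{(b)_j}\cdot\frac{(T)_{j+2}}{(T-j-2)_{j+2}}\le\exp\Big(-\frac{j^2}b+\frac{(j+2)^2}{T-2j-3}\Big).$$
Because $2j+3\le T/2$ and $b\le T/20$, the exponent is at most $-20j^2/T+18j^2/T<0$. The success indicators thus have nonpositive covariances, and $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives
$$\mathbb P(Z=0)\le\frac1{\mathbb EZ}\le\frac1{2d}.$$
A union bound over the $d$ coordinates shows that $J$ is good with probability at least $1/2$. □
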